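# Chain Networks: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Neruda and Štědrý states that chain networks represent all rational functions exactly and approximate all meromorphic functions. We give an elementary proof that does not expand any series into a continued fraction. It rests on one observation: two consecutive units can multiply their input by any quotient of two linear factors. The proof works on every open set, and the error is uniformly small on compact subsets, poles included. We also find the least length of a chain whose last unit computes a given rational function.

**Keywords**

Neural networks, continued fractions, rational approximation

## 1 Introduction

Cascade networks differ from multilayer perceptrons in that a hidden unit may receive the output of another hidden unit of the same layer. The *chain networks* of Neruda and Štědrý, 1997 are a simple example. Their hidden units form a row, each unit performs one division, and the row evaluates a finite continued fraction. Similar architectures have returned to use recently (Puri et al, 2021; Dhurandhar et al, 2026).

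The basic result on chain networks is Theorem 9 of Neruda and Štědrý, 1997: rational functions are represented exactly, and meromorphic functions are approximated with arbitrary precision. The proof sketched there splits a Laurent series into two parts. One part is converted to a continued fraction by Euler's identity, and the other by the theory of orthogonal polynomials and Hankel determinants (Wall, 1948). A further splitting is needed to satisfy the hypotheses of these tools.

Other known routes have complications of their own. Puri et al, 2021 use Euler's identity to write a product of linear factors as a difference of two continued fractions, and so obtain polynomials as linear combinations of many chains. Euclid's algorithm gives a single fraction for every rational function (see Frommer et al, 2021), but its partial denominators may have too high a degree for a chain unit. Thiele's interpolating fraction has terms of the right degree, but its nodes must be chosen so that the construction does not break down (Salazar Celis, 2023).

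In this article we factor the numerator and the denominator of a rational function and feed the factors to the chain alternately. No nondegeneracy condition arises. Once all rational functions are available, a meromorphic function in the plane needs only its principal parts and a Taylor polynomial.

The ingredients are classical. Alternating products of partial numerators are familiar from equivalence transformations of continued fractions (Wall, 1948). Realizing a rational function factor by factor is the cascade form of a digital filter (Oppenheim and Schafer, 1975). Kidger and Lyons, 2020 combine products, sums and reciprocals to compute in narrow networks. For general domains we use the Riemann sums of Runge, 1885, with the argument given in full. Our contribution is the resulting proof for chain networks, which we have not seen elsewhere.

## 2 Chain Architectures

We call a complex polynomial *linear* if its degree is at most one. Constants, including zero, are allowed. A hidden unit receives the network input $z$ and the output $y$ of its predecessor, and returns

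$$\delta(z,y)=\frac{az+b}{cz+d+y},$$

where $a,b,c,d$ are arbitrary complex parameters. A chain of $N$ units therefore computes

$$y_0=0,\qquad y_k=\frac{\ell_k}{m_k+y_{k-1}}\quad (k=1,\dots,N), \tag{2.1}$$

with linear polynomials $\ell_k,m_k$. No denominator $m_k+y_{k-1}$ may vanish identically.

The network also has a linear output unit. We always let it copy $y_N$. Our constructions are thus valid whether or not the output may combine several hidden units.

**Definition 1** *The class $\mathcal F$ consists of the functions $y_N$ in (2.1), over all $N\ge1$ and all admissible parameters.*

**Definition 2** *The class $\mathcal E$ consists of the rational functions $p/q$, where $p$ and $q\ne0$ are complex polynomials.*

Neruda and Štědrý use the uniform metric without naming the set on which it is taken. This set cannot be the whole plane: every network function $g$ is rational, so $|e^x-g(x)|\to\infty$ as $x\to+\infty$. We use all compact sets, and we allow them to contain poles.

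**Definition 3** *Let $f$ be meromorphic on an open set $\Omega\subset\mathbb C$. We say that $\mathcal F$ approximates $f$ with arbitrary precision if, for every compact $K\subset\Omega$ and every $\varepsilon>0$, there is $g\in\mathcal F$ such that all singularities of $f-g$ in $K$ are removable and $|f-g|<\varepsilon$ throughout $K$.*

## 3 Continued Fractions and Cauchy's Formula

Unfolding (2.1) gives a continued fraction with partial numerators $\ell_N,\dots,\ell_1$ and partial denominators $m_N,\dots,m_1$. We need just one property of such fractions, namely the effect of two consecutive zero partial denominators.

**Fact 4** *If $0\ne y\in\mathcal F$ and $u,v$ are nonzero linear polynomials, then $(u/v)\,y\in\mathcal F$.*

**Proof.** Append two units with $c=d=0$:

$$\cfrac{u}{0+\cfrac{v}{0+y}}=\frac uv\,y. \qquad\square$$

For domains other than the plane we also use the following standard form of Cauchy's formula (Stein and Shakarchi, 2003, Chapter 2, Lemma 5.8).

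**Theorem 5 (Cauchy)** *Let $h$ be holomorphic on an open set $U$ containing a compact set $K$. There is a finite system $\Gamma$ of oriented segments in $U\setminus K$ such that*

$$h(z)=\frac1{2\pi i}\int_\Gamma\frac{h(\zeta)}{\zeta-z}\,d\zeta\qquad(z\in K). \tag{3.1}$$

**Proof.** Take a square grid so fine that the closed squares meeting $K$ lie in $U$, and add the Cauchy integrals around these squares. The sum is $h(z)$ whenever $z$ is interior to one of them. An edge meeting $K$ is traversed once in each direction and cancels. Let $\Gamma$ consist of the edges that remain. Both sides of (3.1) are continuous near $K$, so equality also holds at the points of $K$ on grid lines. □

## 4 Main results

We can now prove the theorem of Neruda and Štědrý. We take the exact representation first, because the approximation follows from it.

**Theorem 6**

1. *Every rational function is represented exactly by a chain network, so that $\mathcal F=\mathcal E$.*
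2. *The class $\mathcal F$ approximates with arbitrary precision every function meromorphic on an open set $\Omega\subset\mathbb C$.*

**Proof.** *Part 1.* Clearly $\mathcal F\subset\mathcal E$, and the single unit $0/1$ gives the zero function. Let $p/q\neq0$ be in lowest terms. By the fundamental theorem of algebra,

$$\frac pq=\frac{p_1}{q_1}\cdot\frac{p_2}{q_2}\cdots\frac{p_n}{q_n}$$

with nonzero linear polynomials $p_j,q_j$, where the shorter list of factors is padded with ones. One unit computes $p_1/q_1$, and Fact 4 supplies each remaining factor.

*Part 2.* Fix $f$, $K$ and $\varepsilon$. If $\Omega=\mathbb C$, first enlarge $K$ to a closed disc. The function $f$ has finitely many poles in $K$. The sum $s$ of its principal parts at these poles is rational, and $h=f-s$ extends holomorphically to a neighborhood of $K$.

It suffices to find a rational $t$ without poles in $K$ such that $|h-t|<\varepsilon$ on $K$. Indeed, $g=s+t$ then lies in $\mathcal F$ by Part 1, and $f-g=h-t$.

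If $\Omega=\mathbb C$, then $h$ is holomorphic on a disc slightly larger than $K$. We take for $t$ a Taylor polynomial of $h$ of sufficiently high degree about the center.

For any other $\Omega$ we take a Riemann sum of (3.1). The function $G(\zeta,z)=h(\zeta)/(\zeta-z)$ is uniformly continuous on the compact set $\Gamma\times K$. Given $\eta>0$, we can therefore cut $\Gamma$ into oriented segments $[\zeta_j,\zeta_j']$ on which $|G(\zeta,z)-G(\zeta_j,z)|\le\eta$ for all $z\in K$. The rational function

$$t(z)=\frac1{2\pi i}\sum_j\frac{h(\zeta_j)\,(\zeta_j'-\zeta_j)}{\zeta_j-z}$$

has no poles in $K$ and satisfies $|h-t|\le\eta\cdot\operatorname{length}(\Gamma)/(2\pi)$ there. This is less than $\varepsilon$ for small $\eta$. □

Taking $K$ on the real axis gives the real case, including infinite discontinuities such as those of $\tan x$.

The chain of Part 1 can also be evaluated unit by unit at every $z\in\mathbb C$. We use the usual arithmetic of continued fractions: $w+\infty=\infty$ and $w/\infty=0$ for finite $w$, and $w/0=\infty$ for $w\ne0$. The successive outputs are

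$$\frac{p_1}{q_1},\quad\frac{q_1q_2}{p_1},\quad\frac{p_1p_2}{q_1q_2},\quad\frac{q_1q_2q_3}{p_1p_2},\quad\dots,\quad\frac pq .$$

The only undefined operation that could occur is $0/0$. It would require a common zero of $p$ and $q$, and there is none.

Allowing the value $\infty$ is forced by the architecture. If no denominator in (2.1) has a zero, then by induction every denominator is constant and every $y_k$ is linear. Even $z^2$ could not be represented in this way.

The proof above spends $2n-1$ units on a function of degree $n$. One polynomial division per unit reduces this to the exact minimum. This refinement is not needed for Theorem 6.

**Theorem 7** *Let $p/q$ be nonconstant and in lowest terms, and put $n=\max(\deg p,\deg q)$. The least $N$ for which a chain (2.1) has $y_N=p/q$ is $n$ if $\deg p\ge n-1$, and $n+1$ otherwise.*

**Proof.** *Upper bound.* Suppose that $\deg p\ge n-1$, and use induction on $n$. One unit suffices for $n=1$. For $n\ge2$ write $p=\ell v$, with $\ell$ linear and $\deg v=n-1$. Divide $q$ by $v$ and decrease the quotient by one. This gives $q=mv+u$, with $m$ linear and $\deg u=n-1$. The polynomials $u,v$ are coprime because $q,v$ are, and

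$$\frac pq=\frac{\ell}{m+u/v}.$$

By induction $n-1$ units compute $u/v$, so $n$ units compute $p/q$.

If $\deg p\le n-2$, then $\deg q=n$. We compute $q/p$ with $n$ units and invert it with one more.

*Lower bound.* In any chain $y_k=u_k/v_k$, where $u_0=0$, $v_0=1$ and

$$u_k=\ell_kv_{k-1},\qquad v_k=m_kv_{k-1}+u_{k-1}.$$

Both $u_k$ and $v_k$ have degree at most $k$, so $N\ge n$.

Suppose that $N=n$ and $\deg p\le n-2$. Then $(u_n,v_n)$ is a nonzero constant multiple of $(p,q)$, and so $\deg v_n=n$. This forces $\deg v_{n-1}=n-1$. The nonzero polynomial $u_n=\ell_nv_{n-1}$ then has degree at least $n-1$, a contradiction. □

## 5 Learning possibilities

Fact 4 suggests an incremental scheme. One freezes the existing chain and appends a pair of units, which multiplies the output by a factor with one adjustable zero and one adjustable pole. Initializing the pair with $u=v$ leaves the current function unchanged.

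Neruda and Štědrý also propose fitting a rational function to the data and converting it to a chain by Viskovatov's recursion. In the form they quote, that recursion can break down. For $1/(1+z^2)$ its second partial numerator is already zero. The construction in Theorem 6 always applies, and here it gives

$$y_1=\frac1{z-i},\qquad y_2=\frac{z+i}{y_1},\qquad y_3=\frac1{y_2}=\frac1{1+z^2}.$$

The price is that the zeros and poles of the fitted function must be computed. We make no claim about the numerical stability of this conversion or the convergence of training.

## 6 Discussion

The simplification comes from the order of the steps. If series are converted to continued fractions first, one has to handle vanishing coefficients and determinants, prove that the fractions converge, and combine several of them. We do all the approximating and adding among rational functions, and build a chain only at the end. For functions meromorphic in the plane, the whole proof consists of Fact 4, factorization, principal parts and Taylor's theorem.

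The proof also shows that little of the architecture is needed. Every unit after the first can have $c=d=0$. These two parameters add no expressive power there, but Theorem 7 uses them to shorten the construction from $2n-1$ units to $n$ or $n+1$. That count concerns the output of the last unit. An output that combines several hidden units may allow shorter chains.
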